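# The Limits of Rank Selection in Noisy Simulated Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simulated evolution algorithms in which $n$ individuals are evaluated at each generation with fresh Gaussian noise, and offspring numbers are assigned to ranks. In a population of two types, replacing the worst individual by a copy of the best is shown to maximize the takeover probability of the better type, for every $n$ and every noise level. For uniform mutation on $N>2n$ points, with the numbers of mutants scheduled in advance, we deduce a lower bound on the worst-case error. It holds for all such selection operators, cooling schedules and running times, and it is essentially attained. If the cost gap is a fixed multiple $\Delta$ of the noise level, the critical population size is asymptotic to $\log N/(\Delta\sqrt{8\log\log N})$.

## 1. Introduction

Simulated evolution minimizes a cost function on a finite set by copying good members of a population and replacing others by random points. In the basic algorithm of François [3], each of $n$ individuals either mutates, with probability $\exp(-1/\epsilon)$, or becomes a copy of the current best. With exact costs, the stationary distribution concentrates on the minimum as $\epsilon\to0$, for every $n\ge2$. The conclusion of [3] reports good behavior in simulations with added Gaussian noise, and observes that algorithms cannot be compared at a common value of $\epsilon$. We ask how well an algorithm of this kind can do under such noise, when its selection operator and its cooling schedule are both chosen optimally. Informally, the procedures are the following.

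- The search space has $N$ points. The best is ahead of the others by at least $\Delta$ standard deviations of the noise.
- At each generation, all individuals are evaluated afresh and ranked.
- Each rank receives a number of copies, chosen before the evaluation.
- The remaining places are filled with uniform points from outside the population. Their number follows a schedule drawn before the run.

We show that for $N>2n$, every such procedure fails on some cost function with probability at least
$$\frac{N-2n}{N-2n+\Gamma},$$
however long it runs. The constant $\Gamma$ is explicit, and $\log\Gamma\sim n\Delta\sqrt{8\log n}$ for fixed $\Delta$ and large $n$. One simple procedure approaches the same expression with $N-1$ in place of $N-2n$. The main step is an exact extremal property of the operator that replaces the worst individual by a copy of the best.

With exact costs, critical population sizes were obtained by Cerf [1] and François [4]. Under Gaussian noise, the closest work comes from the theory of artificial selection. Robertson [12] found, in a diffusion approximation, that truncation selection does best when half of the population is kept. This gives an exponent of order $n\Delta$. Hill [8] derived exact formulas for truncation selection and evaluated them numerically. Lessard and Ladret [11] computed fixation probabilities for general exchangeable reproduction, to first order in the selective advantage. Replacement of the worst is itself classical [15], as is the study of takeover probabilities for particular rules [13]. Hitting times of particular algorithms on noisy binary problems are bounded in [5, 10]. To our knowledge, the optimal rank operator had not been identified, and no error bound covering all rank operators was known.

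Our bound has the same shape as the Hellman–Cover bound for tests with finite memory [7]. There, a transition may be any function of the observation. Here it must be produced by offspring numbers attached to ranks, and the difficulty is to find the best transition of that form.

## 2. The Markov chain approach

Let $E$ have $N$ points, and let $f$ be a positive function on $E$ with a unique minimal point $a^*$. As in [3], a population is a vector $x\in E^n$ with $n\ge2$. Its set of entries is $[x]$, and $(a)=(a,\dots,a)$. An evaluation of $x$ returns the numbers $f(x_i)+\sigma Z_i$, where $\sigma>0$ and the $Z_i$ are fresh independent standard normal variables. We write $x_{(1)},\dots,x_{(n)}$ for the individuals in increasing order of observed cost.

An *operator* is a vector $\nu=(\nu_0;\nu_1,\dots,\nu_n)$ of nonnegative integers with sum $n$. A *rank algorithm*, defined for $n<N$, starts from a population $X_0$ and a schedule $m_0,m_1,\ldots\in\{0,\dots,n\}$. Both are fixed or drawn before the run, without knowledge of $f$. When $X_t=x$, it proceeds as follows.

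**Algorithm A.**

1. Choose an operator $\nu$ with $\nu_0=m_t$. The choice may be random and may use anything seen in earlier generations.
2. Evaluate and rank $x$.
3. Form $X_{t+1}$ from $\nu_i$ copies of $x_{(i)}$, for $1\le i\le n$, and $\nu_0$ independent uniform points of $E\setminus[x]$.

After $T$ generations, the output is the individual ranked first in one more evaluation.

Algorithm 1 of [3], with any cooling schedule, is the case in which $m_t$ is binomial and $\nu_1=n-m_t$. Ranking, tournament, truncation and $(\mu+\lambda)$ selection are also covered, when they are used with reevaluation and this mutation step. Two operators play a special role:
$$\mathbf 1=(0;1,\dots,1),\qquad \nu^*=(0;2,1,\dots,1,0).\tag{2.1}$$
The second gives the following rank algorithm, with parameter $p=\exp(-1/\epsilon)$.

**Algorithm B.**

1. Evaluate $x$ and form the list $x_{(1)},x_{(1)},x_{(2)},\dots,x_{(n-1)}$.
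2. Replace each entry, independently with probability $p$, by a uniform point of $E\setminus[x]$.

Now fix $\Delta>0$. Consider $k$ *good* individuals with a common cost, and $n-k$ *bad* ones whose cost is larger by $\sigma\Delta$. Let $A_i=1$ if rank $i$ is held by a good individual, and $A_i=0$ otherwise. Denote by $P_k$ and $E_k$ the law of $A$ and its expectation. An operator produces $\nu\cdot A=\sum_{i\ge1}\nu_iA_i$ good copies. Put
$$\gamma_k=\frac{P_k(A_1=1,\,A_n=0)}{P_k(A_1=0,\,A_n=1)}\quad(0<k<n),\qquad \Gamma=\gamma_1\cdots\gamma_{n-1}.\tag{2.2}$$
Define $d_1,\dots,d_n$ and $\varphi$ by
$$d_{k+1}=d_k/\gamma_k,\qquad \varphi(k)=d_1+\dots+d_k,\qquad\varphi(0)=0,\quad \varphi(n)=1.\tag{2.3}$$
Thus $\Gamma=d_1/d_n$. Under $\nu^*$, the number of good individuals is a birth and death chain, and $\varphi$ is harmonic for it. So $\varphi(k)$ is the probability that the good type takes over.

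Let $e_n$ be the expected maximum of $n$ independent standard normal variables. Recall that $e_n\sim\sqrt{2\log n}$.

**Lemma 2.1.** *We have $\gamma_k=\gamma_{n-k}>1$. Each $\gamma_k$ is nondecreasing in $\Delta$, and*
$$|\log\gamma_k-2e_n\Delta|\le\Delta^2.\tag{2.4}$$

The proof is in the Appendix. It follows that the $d_k$ decrease, so that
$$nd_n\le1\le nd_1,\qquad\varphi(k)\le kd_1.\tag{2.5}$$

## 3. The statistical mechanics perspective

With exact costs, selection is a deterministic mechanism and only mutation perturbs it. With noise, selection has a temperature of its own, which $\epsilon$ does not control. The next theorem, proved in the Appendix, identifies the coldest operator.

**Theorem 3.1.** *For all $n\ge2$, $\Delta>0$, $0\le k\le n$ and every operator $\nu$,*
$$E_k\,\varphi(\nu\cdot A)\le(1-\nu_0d_n)\,\varphi(k).\tag{3.6}$$
*If $\nu_0=0$ and $0<k<n$, equality holds only for $\nu=\mathbf 1$ and $\nu=\nu^*$.*

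Without mutation, $\varphi$ of the number of good individuals is therefore a bounded supermartingale. Hence no sequence of operators, even one chosen from the whole past, makes $k$ good individuals take over with probability greater than $\varphi(k)$.

We turn to optimization. Let $\mathcal F$ be the set of cost functions such that $f(b)\ge f(a^*)+\sigma\Delta$ for all $b\ne a^*$. Set
$$R_T=\inf\ \sup_{f\in\mathcal F}\ \mathrm P(\text{the output after $T$ generations is not }a^*),\tag{3.7}$$
where the infimum is over all rank algorithms with $n$ individuals.

**Theorem 3.2. (The optimal error).** *For $N>2n$ and $T\ge1$,*
$$\frac{N-2n}{N-2n+\Gamma}\ \le\ R_T\ \le\ \frac{N-1}{N-1+\Gamma}+4N\sqrt{\frac{n^5}{T}}.\tag{3.8}$$

*Proof.* Let $K_t$ be the number of copies of $a^*$ in $X_t$.

We begin with the lower bound. Draw $a^*$ uniformly in $E$, and let $f=1$ at $a^*$ and $f=1+\sigma\Delta$ elsewhere. Condition on the schedule, and put $u_t=\mathrm E\,\varphi(K_t)$.

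If $K_t\ge1$, no mutant equals $a^*$, and (3.6) applies conditionally on the past. If $K_t=0$, each mutant equals $a^*$ with probability at most $1/(N-n)$. Using $\varphi(k)\le kd_1$ and $\mathrm P(K_t=0)\le1-u_t$, we get
$$u_{t+1}\le h_t(u_t),\qquad h_t(u)=(1-m_td_n)u+\frac{m_td_1}{N-n}(1-u).\tag{3.9}$$
Let
$$u^*=\frac{d_1}{(N-2n)d_n+d_1}=\frac{\Gamma}{N-2n+\Gamma}.$$
Since $d_1(1-u^*)=(N-2n)d_nu^*$, we have $h_t(u^*)\le u^*$. By (2.5), $n\big((N-2n)d_n+d_1\big)\le N-n$, and so
$$h_t(0)\le\frac{nd_1}{N-n}\le u^*.$$
As $h_t$ is affine, it is at most $u^*$ on $[0,u^*]$. Also $u_0\le d_1\mathrm EK_0=nd_1/N\le u^*$. Thus $u_t\le u^*$ for all $t$.

Finally, (3.6) for the operator $(0;n,0,\dots,0)$ reads $P_k(A_1=1)\le\varphi(k)$. So the output is $a^*$ with probability at most $u_T\le u^*$. Some position of $a^*$ therefore gives an error of at least $1-u^*$.

For the upper bound, put $s=\sqrt{n^5/T}$. We may assume $s\le1$. Run Algorithm B with $p=s/n^5$ for $\tau$ generations, where $\tau$ is uniform on $\{0,\dots,T-1\}$, and then apply the operator $\mathbf 1$ until time $T$. This is a rank algorithm. Fix $f\in\mathcal F$. Let $q_0$, $q_n$ and $q$ be the probabilities that $K_\tau=0$, $K_\tau=n$ and $0<K_\tau<n$.

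Suppose that $0<K_t=k<n$, and consider step 1 of Algorithm B. Raising the costs of nonoptimal individuals makes an increase of $K_t$ more likely and a decrease less likely. An increase therefore has probability at least
$$P_k(A_1=1,A_n=0)\ge\frac{k(n-k)}{n(n-1)}\ge\frac1n,$$
and a decrease has probability at most $P_k(A_1=0,A_n=1)$. So in this step $\varphi(K_t)$ has nonnegative drift, and $K_t^2$ has drift at least $1/n$.

Step 2 changes the population with probability at most $np$. Averaging the drift of $K_t^2$ under Algorithm B over $0\le t<T$ gives $n^2/T\ge q/n-n^3p$, that is,
$$q\le n^4p+n^3/T.\tag{3.10}$$
The drift of $\varphi(K_t)$ in a whole generation is at least

- $npd_1/(N-1)-n^2p^2$ when $K_t=0$,
- $-npd_n-n^2p^2$ when $K_t=n$,
- $-np$ otherwise.

Its average over $0\le t<T$ is at most $1/T$. Hence
$$\frac{q_0d_1}{N-1}-q_nd_n\le\eta,\qquad\text{where}\quad\eta=q+np+\frac1{npT}.$$
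Since $q_n\le1-q_0$ and $d_1\ge1/n$, the error is at most
$$q_0+q\le\frac{N-1}{N-1+\Gamma}+nN\eta.$$
By (3.10), $nN\eta\le N\big(n^5p+n^4/T+n^2p+1/(pT)\big)\le4Ns$. ■

**Corollary 3.3. (The critical population size).** *Fix $\Delta>0$ and $0<\eta<1$, and let*
$$n_N=\frac{\log N}{\Delta\sqrt{8\log\log N}}.\tag{3.11}$$
*As $N\to\infty$, $\inf_TR_T$ tends to $1$ if $2\le n\le(1-\eta)n_N$, and to $0$ if $(1+\eta)n_N\le n<N/2$.*

*Proof.* By (2.4), $\log\Gamma$ lies between the two numbers $(n-1)\Delta(2e_n\pm\Delta)$. Since $\log n_N\sim\log\log N$, we have $\Gamma\le N^{1-\eta+o(1)}$ in the first case and $\Gamma\ge N^{1+\eta-o(1)}$ in the second. Apply (3.8). ■

Theorem 3.2 concerns the worst cost function. In the limit $\epsilon\to0$ of [3], we can also treat individual functions, and a local mutation.

A *selection law* is a probability distribution on the operators with $\nu_0=0$, other than the point mass at $\mathbf 1$. Consider the chain that applies an independent operator from this law at each generation, and then mutates each offspring independently with probability $p=\exp(-1/\epsilon)$. We now display the dependence of $d_k$ and $\Gamma$ on $\Delta$.

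**Theorem 3.4.** *In both cases below, the stationary distributions converge as $\epsilon\to0$ to a law $\pi$ on the uniform populations.*

1. *Let $n<N$, and let mutants be uniform in $E\setminus[x]$. Put $\Delta_b=(f(b)-f(a^*))/\sigma$ and $\Delta=\min_{b\ne a^*}\Delta_b$. For every selection law,*
$$\frac{1-\pi(a^*)}{\pi(a^*)}\ge\sum_{b\ne a^*}d_n(\Delta_b).\tag{3.12}$$
*For $\nu^*$, the left side is at most $1/d_1(\Delta)$ times the right side.*

2. *Let $E=\{0,1\}^l$ and $f(a)=1+\sum_iw_ia_i$ with all $w_i>0$. Let a mutation flip one uniformly chosen bit. For every selection law,*
$$\pi(a^*)\le\prod_{i=1}^l\frac{\Gamma(w_i/\sigma)}{1+\Gamma(w_i/\sigma)},\tag{3.13}$$
*with equality for $\nu^*$.*

*Proof.* We use the standard reduction for rare mutations (see [6]). Let $\rho(a,b)$ be the probability that one copy of $b$ takes over from $n-1$ copies of $a$ when $p=0$. A point with $0<k<n$ copies has a positive chance of holding the $k$ ranks with the largest $\nu_i$. Its number of copies then increases, provided that $\nu\ne\mathbf 1$. So $\rho(a,b)>0$, and for small $p$ the excursions from the uniform populations have bounded mean length.

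It follows that a stationary distribution gives mass $O(p)$ to the nonuniform populations. Moreover, the chain watched on the uniform populations moves from $(a)$ to $(b)\neq(a)$ with probability $np\,Q(a,b)\rho(a,b)+O(p^2)$, where $Q$ is the mutation kernel at a uniform population. The rates $Q\rho$ are irreducible, and the limit $\pi$ is their invariant law.

If $f(b)-f(a)=\sigma D>0$, Theorem 3.1 gives
$$\rho(b,a)\le\varphi(1)=d_1(D),\qquad\rho(a,b)\ge1-\varphi(n-1)=d_n(D),\tag{3.14}$$
with equalities for $\nu^*$.

In case 1, insert (3.14) into the balance equation
$$\pi(a^*)\sum_{b\ne a^*}\rho(a^*,b)=\sum_{b\ne a^*}\pi(b)\rho(b,a^*).$$
Both claims follow, because $d_1(\Delta)\le d_1(\Delta_b)\le1$ by Lemma 2.1.

In case 2, $\rho(a,b)$ depends only on $f(b)-f(a)$, so the bits are independent two-state chains. By (3.14), bit $i$ equals $0$ with odds at most $\Gamma(w_i/\sigma)$, with equality for $\nu^*$. ■

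**Comments**

We have $d_1\ge1-1/\min_k\gamma_k$. For fixed $\Delta$, the factor $1/d_1(\Delta)$ therefore tends to $1$ as $n$ grows, uniformly in $N$. So $\nu^*$ is asymptotically optimal for each cost function in case 1.

In case 2 with all $w_i=1$, $\pi$ is a Gibbs distribution proportional to $\exp(-\beta f)$, as in the population models of [14]. The largest attainable $\beta$ is exactly $\log\Gamma(1/\sigma)$, which is within $(n-1)/\sigma^2$ of $2(n-1)e_n/\sigma$. For the operator of [3], which copies only the best, (A.18) shows that $\beta$ is within $1/(2\sigma^2)$ of $2e_n/\sigma$. For fixed $\sigma$ and large $n$, that operator is thus about $n$ times hotter than necessary.

The cost functions in [3] are one-to-one. This restriction does not change $R_T$, because the error of a given algorithm at time $T$ is continuous in $f$.

The restriction to ranks does matter. For $n=2$, suppose that the best replaces the worst only when their observed costs differ by more than $L\sigma$. The good type then takes over with odds at least $e^{L\Delta}$, which is unbounded in $L$. Algorithms 2 and 3 of [3] use observed values, and our results do not cover them.

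## 4. Conclusion

With exact costs, two individuals suffice for simulated evolution to concentrate on the minimum. With fresh Gaussian noise, no choice of rank operators and no prescribed cooling schedule restores this property. For uniform mutation on $N>2n$ points, the best long-run odds of success in the worst case lie between $\Gamma/(N-1)$ and $\Gamma/(N-2n)$. The operator that achieves this changes at most one individual per generation, whereas that of [3] makes the population uniform at once.

We have not optimized the running time in (3.8). Our proof uses the fact that the Gaussian likelihood ratio for exchanging two individuals depends only on the difference of their observed costs. We do not know whether Theorem 3.1 holds for every log-concave noise.

## Appendix

We take $\sigma=1$, with good cost $0$ and bad cost $\Delta$. Let $g$ be the standard normal density. For $x<y$ and integers $u,v\ge0$, set
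$$G_\theta(x,y)=\int_x^yg(z-\theta)\,dz,\qquad H_{u,v}=G_0^{\,u}\,G_\Delta^{\,v}.$$
For a bounded positive function $w$ on $\{x<y\}$, define
$$\Lambda(w)=\frac{\iint_{x<y}g(x)g(y-\Delta)\,w(x,y)\,dx\,dy}{\iint_{x<y}g(x-\Delta)g(y)\,w(x,y)\,dx\,dy}.\tag{A.15}$$
The ratio of the two integrands is $e^{\Delta(y-x)}$, so $\Lambda(w)>1$. Conditioning on the smallest and largest observations gives
$$\gamma_k=\Lambda(H_{k-1,\,n-k-1}).\tag{A.16}$$

**Proof of Lemma 2.1.** The inequality $\gamma_k>1$ follows from (A.16). The reflection $z\mapsto\Delta-z$ exchanges the types and reverses the ranks, so $\gamma_k=\gamma_{n-k}$. Raising the bad cost enlarges the event in the numerator of (2.2) and shrinks the one in the denominator. This gives the monotonicity in $\Delta$.

For (2.4), let $Y_i=\theta_i+Z_i$ and $B=\{Y_1\le Y_i\le Y_2\text{ for all }i\}$. Differentiation in $\theta_i$ gives
$$\partial_i\log\mathrm P_\theta(B)=\mathrm E_\theta[Y_i-\theta_i\mid B],\qquad\partial_i\mathrm E_\theta[Y_j\mid B]=\mathrm{Cov}_\theta(Y_i,Y_j\mid B).$$
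We use the FKG inequality in the form of [9]: if a density satisfies $h(y\vee z)h(y\wedge z)\ge h(y)h(z)$, then increasing square-integrable functions have nonnegative covariance. It applies because the $Y_i$ are independent and $B$ is closed under coordinatewise maximum and minimum. So $\mathrm E_\theta[Y_j\mid B]$ is nondecreasing in every $\theta_i$.

When all $\theta_i$ equal $c$, the conditional means of $Y_1$ and $Y_2$ are $c-e_n$ and $c+e_n$. Hence, for $\theta\in[0,\Delta]^n$,
$$\big|\mathrm E_\theta[Y_2-Y_1\mid B]-2e_n\big|\le\Delta.\tag{A.17}$$
Let $\theta(s)$ have first coordinates $\Delta-s$ and $s$, followed by $k-1$ zeros and $n-k-1$ entries equal to $\Delta$. Then
$$\log\gamma_k=\log\frac{\mathrm P_{\theta(\Delta)}(B)}{\mathrm P_{\theta(0)}(B)}=\int_0^\Delta\big(\mathrm E_{\theta(s)}[Y_2-Y_1\mid B]+\Delta-2s\big)\,ds.$$
The term $\Delta-2s$ integrates to zero, and (A.17) gives (2.4). ■

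The same argument applies to the event that $Y_1$ is the minimum. Let $\psi(s)$ be its probability when $\theta=(-s,0,\dots,0)$. Then $(\log\psi)'(s)$ lies between $e_n$ and $e_n-s$, so
$$\left|\log\frac{\psi(\Delta)}{\psi(-\Delta)}-2e_n\Delta\right|\le\frac{\Delta^2}{2}.\tag{A.18}$$

The next lemma says that the odds of two individuals being in the right order improve when others lie between them, and worsen when others lie outside. Its coupling is in the spirit of Efron's monotonicity theorem [2].

**Lemma A.1.** *If $w$ is bounded, positive, and nonincreasing under inclusion of the intervals $[x,y]$, then $\Lambda(H_{u,v}w)\le\Lambda(H_{u,v})$. Moreover, $\Lambda(H_{u,v})$ is strictly increasing in $u$ and in $v$.*

*Proof.* Let $(X,Y)$ have density proportional to $h(x,y)=g(x-\Delta)g(y)H_{u,v}(x,y)$ on $\{x<y\}$, and put $R=Y-X$. Let $M_\theta(x,y)=\mathrm E[Z\mid x<\theta+Z<y]$, which is nondecreasing in $x$ and in $y$. Then
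$$S(x,y):=(\partial_x+\partial_y)\log h=\Delta-x-y-uM_0(x,y)-vM_\Delta(x,y)$$
is decreasing in each variable.

Given $R=r$, the density of $X$ has logarithmic derivative $S(x,x+r)$, which decreases with $r$. The density of $Y$ has logarithmic derivative $S(y-r,y)$, which increases with $r$. So, as $r$ grows, $X$ decreases and $Y$ increases in the likelihood ratio order, and hence stochastically.

If $x_r(\alpha)$ is the conditional $\alpha$-quantile of $X$, then $x_r(\alpha)+r$ is that of $Y$. The intervals $[x_r(\alpha),x_r(\alpha)+r]$ therefore increase with $r$. Consequently
$$\bar w(r)=\mathrm E[w(X,Y)\mid R=r]=\int_0^1w\big(x_r(\alpha),x_r(\alpha)+r\big)\,d\alpha$$
is nonincreasing. Now
$$\Lambda(H_{u,v}w)-\Lambda(H_{u,v})=\frac{\mathrm{Cov}\big(e^{\Delta R},\bar w(R)\big)}{\mathrm E\,\bar w(R)},$$
which is nonpositive. For $w=G_0$ or $w=G_\Delta$, the function $\bar w$ is strictly increasing instead, and the covariance is positive. ■

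**Proof of Theorem 3.1 when $\nu_0=0$.** The cases $k=0$, $k=n$ and $\nu=\mathbf 1$ are trivial. Otherwise, choose ranks $i,j$ with $\nu_i\ge2$ and $\nu_j=0$, and with $|i-j|$ minimal. Every rank strictly between them has exactly one copy. Obtain $\nu'$ from $\nu$ by moving one copy from $i$ to $j$. We show that
$$E_k\,\varphi(\nu\cdot A)\le E_k\,\varphi(\nu'\cdot A),\tag{A.19}$$
with strict inequality unless $\nu=\nu^*$. Repeating the move leads to $\mathbf 1$, so this suffices.

Only the event $A_i\ne A_j$ contributes to the difference. Fix the types at all ranks outside the closed interval with endpoints $i$ and $j$, in a way compatible with this event. Since $0<k<n$, at least one such pattern exists. It determines the numbers $u$ and $v$ of good and bad individuals strictly between $i$ and $j$. Let $P^+$ be the probability of the pattern together with $(A_i,A_j)=(1,0)$. Define $P^-$ in the same way with $(0,1)$.

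On the second event, $\nu'\cdot A$ has a fixed value $\kappa$. The ranks from $i$ to $j$ each have at least one copy under $\nu'$, so
$$\kappa\ge u+1,\qquad n-\kappa\ge v+1.\tag{A.20}$$
Passing from $\nu'$ to $\nu$ changes the count from $\kappa$ to $\kappa-1$ on the second event. On the first, it changes the count from $\kappa-1+\nu_i'$ to $\kappa+\nu_i'$. As $\nu_i'\ge1$, the pattern contributes
$$P^+d_{\kappa+\nu'_i}-P^-d_\kappa\le d_\kappa\big(P^+/\gamma_\kappa-P^-\big)\tag{A.21}$$
to the left side of (A.19) minus the right side.

Suppose that $i<j$, and condition on the observations $x<y$ at these ranks. Let $L(x)$ be the probability that $i-1$ given individuals, with the prescribed lower types, fall below $x$ in the prescribed order. Define $U(y)$ likewise for the $n-j$ individuals above $y$. The individuals can be assigned to these roles in $k!(n-k)!/(u!\,v!)$ ways for both events. So
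$$P^+/P^-=\Lambda(H_{u,v}LU).$$
The function $L(x)U(y)$ is nonincreasing under inclusion. Lemma A.1, (A.20) and (A.16) give
$$P^+/P^-\le\Lambda(H_{u,v})\le\Lambda(H_{\kappa-1,\,n-\kappa-1})=\gamma_\kappa.$$
The second inequality is strict unless $u+v=n-2$. In that case $(i,j)=(1,n)$ and $\nu=\nu^*$.

If $i>j$, the same computation shows that $P^-/P^+$ is a value of $\Lambda$. Hence $P^+/P^-<1<\gamma_\kappa$.

In all cases (A.21) is nonpositive, and it is negative unless $\nu=\nu^*$. Summing over the patterns proves (A.19). ■

To allow mutants, we need one more property of $\varphi$.

**Lemma A.2.** *For $0\le j\le n-1$,*
$$j\,d_{j+1}\ge\frac{(n-1)d_n}{1-d_n}\,\varphi(j).\tag{A.22}$$

*Proof.* The case $j=0$ is trivial. For $j\ge1$, put
$$b_j=\varphi(j)/d_{j+1}=\sum_{i=1}^j\gamma_i\cdots\gamma_j.$$
Since (A.22) is an equality at $j=n-1$, it suffices to show that $b_j/j$ is nondecreasing. Fix $1\le j\le n-2$, and let $\gamma=\gamma_{j+1}$ and $z=j(\gamma-1)$. As $b_{j+1}=\gamma(1+b_j)$, we must prove that
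$$(1-z)\,b_j\le j\gamma.$$
This is clear if $z\ge1$. So assume $z<1$, which forces $\gamma<2$.

We claim that $\gamma_i\le\gamma^2$ for all $i$. For $n=3$, this follows from $\gamma_1=\gamma_2$. For $n\ge4$, we have $e_n\ge e_4>1$. If $\Delta\ge2e_n/3$, Lemma 2.1 would give $\log\gamma\ge8e_n^2/9>\log2$. Hence $\Delta<2e_n/3$, and
$$\log\gamma_i\le\Delta(2e_n+\Delta)\le2\Delta(2e_n-\Delta)\le2\log\gamma.$$

Using the claim, $\gamma\le e^{z/j}$, and the convexity of the exponential, we obtain
$$\frac{b_j}{\gamma}\le\sum_{r=1}^j\gamma^{2r-1}\le j\int_0^1e^{2zs}\,ds=j\sum_{r\ge0}\frac{(2z)^r}{(r+1)!}\le\frac{j}{1-z}.\qquad■$$

**Proof of Theorem 3.1 when $\nu_0=m\ge1$.** If $m=n$, the left side of (3.6) is zero and the right side is nonnegative by (2.5). For $m<n$, we use induction on $m$.

Independently of $A$, choose a rank $I$ with probability $\nu_I/(n-m)$. Obtain $\nu'$ from $\nu$ by replacing one mutant by an extra copy of rank $I$. Given $A$ with $\nu\cdot A=j$, the mean of $\varphi(\nu'\cdot A)$ is
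$$\varphi(j)+\frac{j\,d_{j+1}}{n-m}\ \ge\ \varphi(j)\left(1+\frac{(n-1)d_n}{(n-m)(1-d_n)}\right)\ \ge\ \varphi(j)\,\frac{1-(m-1)d_n}{1-md_n}.$$
The first inequality is (A.22). The second holds because
$$(n-1)(1-md_n)-(n-m)(1-d_n)=(m-1)(1-nd_n)\ge0.$$
By the induction hypothesis, the mean of $\varphi(\nu'\cdot A)$ over $I$ and $A$ is at most $(1-(m-1)d_n)\varphi(k)$. This gives (3.6). ■
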